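# Faster algorithms and lower bounds for parallel machine scheduling with controllable processing times and a common deadline

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose processing times of minimum total linear compression cost for $n$ preemptive jobs that must be completed on $m\le n$ parallel machines by a common deadline. Shioura, Shakhlevich and Strusevich solved three versions of this problem by submodular decomposition. We improve all three running times, counting arithmetic operations and comparisons at unit cost. For uniform machines with release dates, the optimal processing times are found in $O(n\sqrt m\,\log n\log m\log\log m)$ time instead of $O(nm\log n)$; an explicit schedule takes a further $O(nm)$ time. For uniform machines with equal release dates we obtain $O(n+m\log m)$, and for identical machines with release dates $O(n\log n)$. These two bounds are optimal for algebraic computation trees, the second when $m\le n/2$. We also show that any polynomial improvement of the factor $\sqrt m$ would yield a truly subcubic algorithm for triangle detection.

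**Keywords** Submodular optimization · Parallel machine scheduling · Controllable processing times · Convolution · Lower bounds

**Mathematics Subject Classification** 90C27 · 90B35 · 68Q25

## 1 Introduction

When processing times are controllable, a job can be shortened at a price, and the task is to meet the deadlines as cheaply as possible. For preemptive models on parallel machines, the admissible processing times form the intersection of a submodular polyhedron with a box.

Shioura, Shakhlevich and Strusevich [14] showed that a linear function can be maximized over such a region by a recursion of logarithmic depth, in which each subproblem requires one submodular minimization. They derived fast algorithms for three scheduling problems with a common deadline.

This paper improves each of the three algorithms. The main gain is for the most general problem, with uniform machines and different release dates. There the minimization is a dynamic program with $nm$ states. We show that only about $n\sqrt m$ of them have to be evaluated, and that this can be done by polynomial multiplication. The method also speeds up the feasibility test for fixed processing times, and a reduction from triangle detection indicates why the square root is hard to avoid. For the other two problems we remove the remaining logarithmic overhead and prove matching lower bounds.

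Section 2 states the problems and compares our results with earlier ones. Section 3 recalls the submodular formulation and the decomposition of [14]. The algorithms are developed in Sect. 4 and the lower bounds in Sect. 5. Section 6 concludes.

## 2 Scheduling with a common deadline: known and new results

The jobs of $N=\{1,\dots,n\}$ are processed on $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. We assume $2\le m\le n$; at most $n$ machines are ever needed. The machines are *identical* if all speeds equal 1, and *uniform* in general.

Job $j$ has a release date $r(j)\in[0,d]$, where $d$ is the common deadline. Its processing time $p(j)$ is chosen from an interval $[\underline p(j),\overline p(j)]$ with $\underline p(j)\ge0$. Preemption and migration are allowed, but a job never runs on two machines at once. Given weights $w(j)\ge 0$, we minimize
$$W=\sum_{j\in N}w(j)\bigl(\overline p(j)-p(j)\bigr)$$
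over the vectors $\mathbf p$ for which each job $j$ can be scheduled within $[r(j),d]$.

We abbreviate the general problem as $Q|r(j)|W$. Its special case with identical machines is $P|r(j)|W$, and that with equal release dates is $Q\|W$. To *solve* a problem means to find an optimal vector $\mathbf p$. Arithmetic operations and comparisons of reals take unit time, and logarithms in running times are taken to be at least 1. All our algorithms are deterministic and exact.

Nowicki and Zdrzałka [9] solved $Q\|W$ in $O(nm+n\log n)$ time. The bicriteria algorithms of [13] solve $P|r(j)|W$ and $Q|r(j)|W$ in $O(n^2\log m)$ and $O(n^2m)$ time. These bounds were superseded by those of [14], which to our knowledge have remained the best; see also the later review [15].

**Table 1** Running times

| Problem | Theorems 5–7 of [14] | This paper | Lower bound (Sect. 5) |
|---|---|---|---|
| $Q\Vert W$ | $O(\min\{n\log n,\ n+m\log m\log n\})$ | $O(n+m\log m)$ | $\Omega(n+m\log m)$ |
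| $P\vert r(j)\vert W$ | $O(n\log m\log n)$ | $O(n\log n)$ | $\Omega(n\log n)$ if $m\le n/2$ |
| $Q\vert r(j)\vert W$ | $O(nm\log n)$ | $O(n\sqrt m\log n\log m\log\log m)$ | reduction from triangle detection |

Once $\mathbf p$ is known, a schedule for the three problems can be built in $O(n+m\log m)$ time [8], $O(n\log n)$ time [11] and $O(nm+n\log n)$ time [12], respectively. Our first two bounds therefore cover the schedule as well. For the third problem an explicit schedule adds $O(nm)$.

Several of our ideas have predecessors. The pruned job lists of Sect. 4.1 and the reduction of the contracted set in Sect. 4.2 come from [14]. The thresholds of Sect. 4.3 are a dynamic programming counterpart of the composite processor rules of [8,12]. A similar threshold recurrence with linear coefficients is known from programming contests (Codeforces Problem 573E).

Periodic rebuilding by convolution is a standard device in dynamic algebraic algorithms [10]. Ahmad et al. [1] apply convolution to recurrences whose decision boundary moves by at most one cell per step, whereas ours may jump arbitrarily. Barbay et al. [2] compute the depth distribution of $n$ rectangles in $O(n^{3/2}\log n)$ time and encode matrix products in it by a parity argument. That encoding suggested the reduction in Sect. 5.2.

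## 3 Submodular reformulation and decomposition

### 3.1 The rank function

We write $[t]=\{1,\dots,t\}$, $x^+=\max\{x,0\}$ and $p(X)=\sum_{j\in X}p(j)$. For integers $v\ge0$ let $S(v)=s_1+\dots+s_{\min\{v,m\}}$. This sequence is concave, and it is constant for $v\ge m$. Define
$$\varphi(X)=\int_0^d S\bigl(|\{j\in X: r(j)\le\tau\}|\bigr)\,d\tau,\qquad X\subseteq N. \tag{1}$$
The function $\varphi$ is submodular. A vector $\mathbf p\ge0$ admits a feasible schedule if and only if $p(X)\le\varphi(X)$ for all $X\subseteq N$; see [6] and [14, Sect. 3.2].

For a submodular function $\psi$ on the subsets of $H$ with $\psi(\emptyset)=0$, consider
$$\mathrm{LP}(\psi,\mathbf l,\mathbf u):\quad \max\Bigl\{\sum_{j\in H}w(j)p(j)\ :\ p(X)\le\psi(X)\ \ (X\subseteq H),\ \ \mathbf l\le\mathbf p\le\mathbf u\Bigr\}.$$
Each of our scheduling problems is $\mathrm{LP}(\varphi,\underline{\mathbf p},\overline{\mathbf p})$. We assume that it is feasible. This can be checked by one minimization of $\varphi(Y)-\underline p(Y)$ with the routines of Sect. 4.

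### 3.2 The decomposition procedure

For $Y\subseteq H$, let $\psi^Y$ be the restriction of $\psi$ to the subsets of $Y$. Let $\psi_Y(X)=\psi(X\cup Y)-\psi(Y)$ for $X\subseteq H\setminus Y$. Call a job $j$ *free* if $l(j)<u(j)$. A set of free jobs is *heavy* if none of its members has a smaller weight than a free job outside it.

**Lemma 1** ([14, Lemmas 1 and 2, Theorem 3]) *Suppose that $\mathrm{LP}(\psi,\mathbf l,\mathbf u)$ is feasible. Let $\boldsymbol\lambda$ equal $\mathbf u$ on a heavy set and $\mathbf l$ elsewhere, and let $Y$ minimize $\psi(Y)-\lambda(Y)$. Then $\mathrm{LP}(\psi^Y,\mathbf l,\boldsymbol\lambda)$ on $Y$ and $\mathrm{LP}(\psi_Y,\boldsymbol\lambda,\mathbf u)$ on $H\setminus Y$ are feasible. Any optimal solutions of these two problems together form an optimal solution of $\mathrm{LP}(\psi,\mathbf l,\mathbf u)$.*

To obtain this form from the cited statements, give weight zero to the jobs that are not free. This does not change the optimal solutions.

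If $j$ is the only free job, the constraints on sets not containing $j$ hold automatically. It is then optimal to take
$$p(j)=u(j)+\min_{Y\subseteq H}\{\psi(Y)-u(Y)\}. \tag{2}$$

Procedure DECOMP of [14] treats a subproblem with $g$ free jobs as follows. If $g=0$, it returns $\mathbf l$. If $g=1$, it applies (2). Otherwise it finds the $\lceil g/2\rceil$ heaviest free jobs by linear-time selection, applies Lemma 1, and recurses on the nonempty subproblems.

Each subproblem has at most $\lceil g/2\rceil$ free jobs, so there are $O(\log n)$ levels. The ground sets within one level are disjoint. Every rank function that occurs has the form
$$\psi(Y)=\varphi(Y\cup K)-\varphi(K),\qquad Y\subseteq H, \tag{3}$$
with $K\cap H=\emptyset$, and each $\lambda(j)$ is either $\underline p(j)$ or $\overline p(j)$.

Once $m$ jobs of $K$ have been released, the integrands of both terms in (3) equal $S(m)$. We therefore keep only the $m$ earliest jobs of $K$, so that $|K|\le m$.

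## 4 Algorithms for parallel machine scheduling problems

### 4.1 Uniform machines, equal release dates

Here we solve $Q\|W$ in $O(n+m\log m)$ time. The algorithm is a binary search over the weights, arranged so that all its steps together sort only $O(m)$ numbers.

Let all release dates be zero. Put $c_k=ds_k$ for $k\le m$ and $c_k=0$ for $k>m$, so that $\varphi(X)=c_1+\dots+c_{|X|}$. Rank the jobs by non-increasing weight, breaking ties by index. This ranking is never computed in full.

For $0\le i\le n$, let $\boldsymbol\lambda^i$ equal $\overline{\mathbf p}$ on the first $i$ jobs of the ranking and $\underline{\mathbf p}$ on the others. We call $\lambda^i(j)$ the *value* of job $j$ at index $i$. Index $i$ is *saturated* if $N$ minimizes $\varphi-\lambda^i$. For unsaturated $i$, let $Y_i$ be a minimizer of maximum cardinality.

**Lemma 2** *If $i$ is saturated, so is every larger index. If $i$ is unsaturated and $k=|Y_i|$, then $k<m$ and*
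$$\lambda^i(j)\ge c_k\quad(j\in Y_i),\qquad \lambda^i(j)<c_{k+1}\quad(j\notin Y_i). \tag{4}$$

*Proof* Saturation means that $\lambda^i(N\setminus Y)\ge\varphi(N)-\varphi(Y)$ for all $Y$, and the left-hand side is non-decreasing in $i$. Removing a job from $Y_i$ cannot decrease $\varphi-\lambda^i$, and adding a job increases it strictly. This gives (4). Since $Y_i\ne N$, we get $c_{k+1}>0$, and hence $k<m$. □

The same argument applies to any vector $\boldsymbol\lambda\ge0$. Thus $\varphi-\lambda$ can be minimized in $O(n+m\log m)$ time, by comparing $N$ with the sets of the $k$ largest values for $k<m$.

Suppose that $0$ is unsaturated and $n$ is saturated. To find the first saturated index we maintain an unsaturated index $\alpha$, a saturated index $\beta$, integers $0\le a<b\le m$, and a *pool* $J\subseteq N$. They satisfy the invariant
$$a\le|Y_i|<b\quad\text{or}\quad Y_i\subseteq J,\qquad\text{for every unsaturated } i\in[\alpha,\beta). \tag{5}$$
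Initially $\alpha=a=0$, $\beta=n$, $b=m$ and $J=\emptyset$.

We store the unsorted list $G$ of the jobs ranked $\alpha+1,\dots,\beta$. The values of the other jobs are constant on $[\alpha,\beta]$. We store their sum, and an unsorted list $Z$ of $m$ such jobs with the largest values (all of them, if there are fewer). The pool is kept in two lists, sorted by $\underline p$ and by $\overline p$.

To *test* an index $i\in(\alpha,\beta)$ means to decide whether it is saturated, replace $\beta$ or $\alpha$ by $i$ accordingly, and update the stored data.

**Lemma 3** *If (5) holds, a test takes $O(|G|+m+|J|+(b-a)\log m)$ time.*

*Proof* Select the job of rank $i$ from $G$. Comparison with this job gives the value of any job at index $i$, and we obtain $\lambda^i(N)$ from $G$ and the stored sum.

The $m$ largest values can be taken from $G\cup Z$. Select the $b$ largest, separate the $a$ largest among them, and sort the remaining $b-a$. This gives the sum of the $k$ largest values for every $k\in[a,b)$. Filtering and merging the two pool lists gives the sum of the $k$ largest values in $J$, for every $k\le|J|$.

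If $i$ is unsaturated, (4) and (5) show that $Y_i$ is among the sets just examined. Hence $i$ is saturated exactly when none of these sets has a smaller value of $\varphi-\lambda^i$ than $N$. The lists $G$ and $Z$ are then updated by partitioning and selection. □

**Procedure SEARCH**

While $\beta-\alpha\ge2$, perform the following round.

**Step 1.** Test $\lfloor(\alpha+\beta)/2\rfloor$. If $b-a=1$, end the round.

**Step 2.** Put $\mu=\lfloor(a+b)/2\rfloor$ and write $X_i=\{j:\lambda^i(j)\ge c_\mu\}$. For $v=a$ and then for $v=b$: if $|X_\alpha|<v\le|X_{\beta-1}|$, test the smallest $i$ with $|X_i|\ge v$.

**Step 3.** If $|X_\alpha|<a$, set $a:=\mu$. Otherwise, if $|X_\alpha|\ge b$, set $b:=\mu$. In the remaining case, add $X_{\beta-1}$ to $J$ and set $a:=\mu$.

**Lemma 4** *Procedure SEARCH preserves (5) and runs in $O(n+m\log m)$ time.*

*Proof* The sets $X_i$ grow with $i$. After Step 2, the numbers $|X_i|$ for $\alpha\le i<\beta$ are therefore all below $a$, all at least $b$, or all in $[a,b)$. For unsaturated $i$, (4) gives
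$$|Y_i|\le\mu\ \Rightarrow\ Y_i\subseteq X_i,\qquad |Y_i|\ge\mu\ \Rightarrow\ X_i\subseteq Y_i.$$
In the first case this excludes $|Y_i|\in[a,\mu]$. In the second it excludes $|Y_i|\in[\mu,b)$. In the third, every $Y_i$ with $|Y_i|\le\mu$ lies in the enlarged pool. Thus (5) is preserved.

Next we bound the pool. The first enlargement adds fewer than $m$ jobs. Consider a later enlargement, and mark with primes the data at the start of Step 3 of the preceding one. The set $X'_{\alpha'}$ is already in the pool and has at least $a'$ elements. It lies in $X_{\beta-1}$, because $\mu\ge\mu'$ and $\beta-1\ge\alpha'$. Since $|X_{\beta-1}|<b\le b'$, fewer than $b'-a'$ new jobs are added.

Each execution of Step 3 multiplies $b-a$ by at most $2/3$. Hence $|J|=O(m)$ throughout. Sorting the new pool jobs takes $O(m\log m)$ time overall, and merging them into the pool takes $O(m)$ time per round.

Apart from tests and pool updates, a round takes $O(|G|+m)$ time. Indeed, $G\cup Z$ determines $\min\{|X_i|,m\}$, and it contains $X_i$ whenever $|X_i|<m$. The index needed in Step 2 is found by selection among the jobs of $G$ with $\underline p(j)<c_\mu\le\overline p(j)$.

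There are $O(\log n)$ rounds with at most three tests each, and $|G|$ decreases geometrically. By Lemma 3 the total time is $O(n+m\log n)$. Finally, $m\log n=m\log m+m\log(n/m)=O(m\log m+n)$. □

**Theorem 1** *Problem $Q\|W$ can be solved in $O(n+m\log m)$ time.*

*Proof* First examine indices $0$ and $n$ by direct minimization. If $0$ is saturated, Lemma 1 with $Y=N$ shows that $\underline{\mathbf p}$ is optimal. If $n$ is unsaturated, Lemma 1 fixes the jobs outside $Y_n$ at their upper bounds, and only the restriction to $Y_n$ remains.

Otherwise run Procedure SEARCH, which ends with $\beta=\alpha+1$, and compute $Y_\alpha$. Lemma 1 with $\boldsymbol\lambda^\beta$ and $Y=N$ lowers the upper bounds to $\boldsymbol\lambda^\beta$. Apply the lemma again with $\boldsymbol\lambda^\alpha$ and $Y_\alpha$. The contracted problem has bounds $\boldsymbol\lambda^\alpha$ and $\boldsymbol\lambda^\beta$, so it has at most one free job. Its rank function is $c_{k+1}+\dots+c_{k+|X|}$ with $k=|Y_\alpha|$, so (2) solves it in $O(n+m\log m)$ time.

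In both cases, what remains is an instance of $Q\|W$ with fewer than $m$ jobs. It is solved in $O(m\log m)$ time by the $O(n\log n)$ algorithm of [14, Theorem 5]. □

### 4.2 Identical machines, different release dates

For $P|r(j)|W$ we implement each subproblem of Procedure DECOMP in $O(h)$ time, where $h=|H|$. Let $\varphi_{(\mu)}$ denote the function (1) for $\mu$ identical machines. We represent the rank function of a subproblem by a triple $(H,K,\mu)$, meaning
$$\psi(Y)=\varphi_{(\mu)}(Y\cup K)-\varphi_{(\mu)}(K).$$
The sets $H$ and $K$ are sorted by release date. The set $H$ is also sorted by $r(j)+\underline p(j)$ and by $r(j)+\overline p(j)$.

**Lemma 5** (cf. [14, Sect. 5.2]) *In $O(h+|K|)$ time the triple can be replaced by one that represents the same function and has $|K|\le h$.*

*Proof* First keep only the $\mu$ earliest jobs of $K$. Let $y(\tau)$ and $k(\tau)$ count the jobs of $Y$ and $K$ released by time $\tau$. Then $\psi(Y)$ is the integral of
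$$\min\{\mu,k(\tau)+y(\tau)\}-\min\{\mu,k(\tau)\}.$$
While $\mu>h$ and $K\ne\emptyset$, delete the earliest job of $K$ and decrease $\mu$ by one. Before that job's release date the integrand remains $y(\tau)$. From that date on, both minima decrease by one. So $\psi$ is unchanged. At the end, either $K=\emptyset$ or $|K|\le\mu\le h$. □

**Lemma 6** *If $|K|\le h$, a minimizer and the minimum of $\psi-\lambda$ can be found in $O(h)$ time.*

*Proof* Let $R$ consist of $d$ and the release dates in $H\cup K$. For $X\subseteq H\cup K$ we have
$$\varphi_{(\mu)}(X)=\min_{T\in R}\Bigl\{\mu(d-T)+\sum_{j\in X}(T-r(j))^+\Bigr\}.$$
Indeed, the expression in braces integrates the number of released jobs of $X$ up to time $T$, and $\mu$ afterwards, so it is at least $\varphi_{(\mu)}(X)$. Equality holds when $T$ is the $\mu$-th smallest release date in $X$, or when $T=d$ if $|X|<\mu$.

For fixed $T$, the best choice of $Y$ is $\{j\in H:(T-r(j))^+<\lambda(j)\}$. Since $\lambda(j)\ge0$, the minimum of $\varphi_{(\mu)}(Y\cup K)-\lambda(Y)$ therefore equals
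$$\min_{T\in R}\Bigl\{\mu(d-T)+\sum_{j\in H\cup K}(T-r(j))^+-\sum_{j\in H}(T-r(j)-\lambda(j))^+\Bigr\}-\lambda(H).$$
The numbers $r(j)+\lambda(j)$ are sorted by filtering and merging two of the stored lists. One sweep then evaluates the expression for all $T\in R$. The constant $\varphi_{(\mu)}(K)$ also takes $O(h)$ time. □

**Theorem 2** *Problem $P|r(j)|W$ can be solved in $O(n\log n)$ time.*

*Proof* Sort the three initial lists and run Procedure DECOMP from $(N,\emptyset,m)$. A triple $(H,K,\mu)$ with $|K|\le h$ is split, using Lemma 6, into $(Y,K,\mu)$ and $(H\setminus Y,K\cup Y,\mu)$. The lists of the two new triples are obtained by filtering and merging, and Lemma 5 is applied to each. All this takes $O(h)$ time. Each of the $O(\log n)$ levels thus takes $O(n)$ time. □

### 4.3 Uniform machines, different release dates

We now turn to the main result. Put $B=\lceil\sqrt m\,\rceil$ and $\mathsf M(B)=B\log B\log\log B$. Two polynomials of degree $O(B)$ can be multiplied exactly with $O(\mathsf M(B))$ ring operations [4].

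Consequently, given numbers $D(0),\dots,D(B)$, the sums
$$\sum_{v=0}^{B}D(v)\,S(x+v) \tag{6}$$
for $q$ consecutive integers $x\ge0$ can be computed in $O((q/B+1)\mathsf M(B))$ time. Indeed, the sums for $x=x_0,\dots,x_0+B$ are coefficients of the product of $\sum_{v\le B} D(v)\xi^{B-v}$ and $\sum_{i\le 2B}S(x_0+i)\xi^i$.

Consider a subproblem (3) with $h=|H|$ and $|K|\le m$, and a vector $\boldsymbol\lambda\ge0$. Number the jobs of $H\cup K$ as $1,\dots,e$ in order of release, so that $e\le h+m$. With $r(e+1)=d$, put
$$\Delta_t=r(t+1)-r(t),\qquad h_t=|H\cap[t]|,\qquad k_t=|K\cap[t]|,\qquad f_t(z)=\Delta_tS(k_t+z).$$
By (1),
$$\varphi(Y\cup K)=\sum_{t=1}^e f_t(|Y\cap[t]|). \tag{7}$$

We minimize by a backward recursion, whose state $z\ge0$ is the number of jobs already taken into $Y$. Let $V_e=0$, and for $t=e,\dots,1$ let
$$U_t=f_t+V_t,\qquad V_{t-1}(z)=\begin{cases}U_t(z),&t\in K,\\ \min\{U_t(z),\ U_t(z+1)-\lambda(t)\},&t\in H.\end{cases} \tag{8}$$
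Then $V_0(0)=\min_Y\{\varphi(Y\cup K)-\lambda(Y)\}$.

For $t\in H$, define the *threshold* $\theta_t$ as the smallest $z\in\{0,\dots,h_{t-1}\}$ with
$$U_t(z+1)-U_t(z)\le\lambda(t). \tag{9}$$
Set $\theta_t=+\infty$ if there is no such $z$, or if $t\in K$.

**Lemma 7** *The sequences $U_t$ and $V_t$ are concave, and they are constant for $z\ge m$. In a state $z\le h_{t-1}$, it is optimal to take job $t$ if $z\ge\theta_t$, and to skip it otherwise. Every finite threshold is at most $m$.*

*Proof* Each $f_t$ is concave and is constant for $z\ge m$. Both properties survive addition, the shift $z\mapsto z+1$, subtraction of a constant, and pointwise minimum. The first claim follows by induction from (8).

By concavity, (9) remains true when $z$ increases, which gives the second claim. Since $\lambda(t)\ge0$, (9) holds at $z=m$, which gives the third. □

For $z\le h_t$, the *trajectory* from state $z$ at stage $t$ is defined by $z_t=z$ and
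$$z_\tau=\begin{cases}z_{\tau-1}+1,& z_{\tau-1}\ge\theta_\tau,\\ z_{\tau-1},&\text{otherwise,}\end{cases}\qquad \tau>t.$$
It satisfies $z_\tau\le h_\tau$. If $Y$ is the set of jobs that it takes in stages $t+1,\dots,b$, then Lemma 7 gives
$$V_t(z)=\sum_{\tau=t+1}^{b}f_\tau(z_\tau)-\lambda(Y)+V_b(z_b). \tag{10}$$

Divide the stages into $\lceil e/B\rceil$ blocks of at most $B$ consecutive stages. We store $V_t$ only at block boundaries, and only for $0\le z\le L_t:=\min\{h_t,m\}$. By Lemma 7 this determines $V_t(z)$ for all $z\le h_t$.

**Lemma 8** *Suppose that the block $\{a+1,\dots,b\}$ contains $c$ jobs of $H$. Then $\{0,\dots,L_a\}$ splits into at most $c+1$ intervals, such that all trajectories starting in one interval at stage $a$ take the same set $Y$ of jobs of the block. On such an interval,*
$$V_a(z)=\sum_{v=0}^BD(v)\,S(k_a+z+v)-\lambda(Y)+V_b(z+|Y|), \tag{11}$$
*where $D(v)$ is the sum of $\Delta_\tau$ over the stages $\tau$ of the block with $k_\tau-k_a+|Y\cap[\tau]|=v$.*

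*Proof* Each transition is an increasing map of the state, so $z_\tau$ is an increasing function of $z_a$. Hence the starting states whose trajectory takes a given job form a final segment of $\{0,\dots,L_a\}$. The left endpoints of these at most $c$ segments give the partition.

Within one interval we have $z_\tau=z+|Y\cap[\tau]|$. Moreover, $0\le k_\tau-k_a+|Y\cap[\tau]|\le\tau-a\le B$. Substituting in (10) gives (11). □

**Procedure BLOCKMIN**

Start with $V_e=0$. Apply Steps 1–3 to each block $\{a+1,\dots,b\}$, from the last to the first.

**Step 1.** For the jobs $t\in H$ of the block, in decreasing order, find $\theta_t$ by binary search on (9) over $0\le z\le L_{t-1}$. Evaluate each required value of $U_t=f_t+V_t$ by following a trajectory to stage $b$ and using (10).

**Step 2.** For each job $t\in H$ of the block, find by binary search the smallest state in $\{0,\dots,L_a\}$ whose trajectory takes $t$, if there is one. Form the intervals of Lemma 8.

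**Step 3.** For each interval, follow one trajectory to obtain $Y$ and $D$. Compute (11) on the whole interval by means of (6).

After the last block has been treated, output $V_0(0)-\varphi(K)$ and the set of jobs taken by the trajectory from state $0$ at stage $0$.

**Lemma 9** *Given $H$ and $K$ in order of release, Procedure BLOCKMIN finds the minimum and a minimizer of $\psi-\lambda$ in $O((h+B)\mathsf M(B))$ time.*

*Proof* The search for $\theta_t$ uses only the table of $V_b$ and thresholds of later jobs, which are already known. Correctness thus follows from Lemmas 7 and 8.

Let $L=\min\{h,m\}$, and consider a block with $c$ jobs of $H$. Following a trajectory through the block takes $O(B)$ time, so the searches in Steps 1 and 2 take $O(cB\log m)=O(c\,\mathsf M(B))$ time. The intervals have total length at most $L+1$, so Step 3 takes $O((c+1+L/B)\mathsf M(B))$ time. The sum over all blocks is
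$$O\bigl(\bigl[h+(e/B+1)(L/B+1)\bigr]\,\mathsf M(B)\bigr).$$
Now $eL\le(h+m)\min\{h,m\}\le2hm\le2hB^2$, while $e/B\le h+B$ and $L\le h$. The bound follows. □

The term $B\,\mathsf M(B)$ cannot be paid for each of the many small subproblems, so these are represented differently. Let $H_i$ be the set of the first $i$ jobs of $H$. A *table* for $\psi$ is an array $F_i(v)$, with $1\le i\le h$ and $0\le v\le i$, such that
$$\psi(Y)=\sum_{i=1}^h\bigl(F_i(|Y\cap H_i|)-F_i(0)\bigr).$$

**Lemma 10** *If $h<B$, a table can be built from the sorted sets $H$ and $K$ in $O(B\,\mathsf M(B))$ time. Given a table, $O(h^2)$ time suffices to minimize $\psi-\lambda$ and to build tables for $\psi^Y$ and $\psi_Y$.*

*Proof* The stages with $h_t=i$ are consecutive and have $k_t=t-i$. By (7), we may take
$$F_i(v)=\sum_{t:\,h_t=i}\Delta_t\,S(t-i+v).$$
Cut each such group of stages into runs of length at most $B$. There are at most $h+e/B=O(B)$ runs in total. Each run contributes sums of the form (6) for at most $B$ consecutive arguments. This proves the first claim.

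For the minimization, evaluate (8) directly, with the $h$ stages of $H$ and with $F_i$ in place of $f_t$.

Finally, let $(H',Z)=(Y,\emptyset)$ for the restriction and $(H',Z)=(H\setminus Y,Y)$ for the contraction. In either case
$$F'_{i'}(v)=\sum_{i:\,|H'\cap H_i|=i'}F_i\bigl(v+|Z\cap H_i|\bigr),\qquad 1\le i'\le|H'|,\quad 0\le v\le i',$$
is a table for the new function, and it is computed in $O(h^2)$ time. □

**Theorem 3** *Problem $Q|r(j)|W$ can be solved in $O(n\sqrt m\,\log n\log m\log\log m)$ time. For fixed processing times, the existence of a feasible schedule can be decided in $O(n\log n+n\sqrt m\,\log m\log\log m)$ time.*

*Proof* Sort the release dates and speeds, tabulate $S$, and run Procedure DECOMP. Call a subproblem *large* if $h\ge B$, and *small* otherwise. The initial problem is large, since $n\ge m\ge B$. Large subproblems are stored as sorted lists $H$ and $K$, and small ones as tables.

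For a large subproblem, the minimization takes $O(h\,\mathsf M(B))$ time by Lemma 9. The lists of its two children take $O(h+m)=O(hB)$ time. If a child is small, we build its table in $O(B\,\mathsf M(B))=O(h\,\mathsf M(B))$ time and charge this to the parent.

A small subproblem, including the tables of its children, takes $O(h^2)=O(hB)$ time by Lemma 10.

Each level therefore takes $O(n\,\mathsf M(B))$ time, and there are $O(\log n)$ levels. For the second statement, call Procedure BLOCKMIN once with $H=N$, $K=\emptyset$ and $\boldsymbol\lambda=\mathbf p$. A feasible schedule exists if and only if the minimum is zero. □

If roots of unity are available as constants, the fast Fourier transform removes the factor $\log\log m$ from both bounds.

## 5 Lower bounds

An algorithm that minimizes $W$ also decides whether a given vector $\mathbf p\ge0$ is feasible. Take $\underline{\mathbf p}=0$, $\overline{\mathbf p}=\mathbf p$ and unit weights, and check whether the optimal cost is zero. It is therefore enough to consider feasibility.

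### 5.1 Algebraic computation trees

Ben-Or [3] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^q$ with $C$ connected components has depth at least $\gamma_1\log C-\gamma_2q$, for absolute constants $\gamma_1,\gamma_2>0$. In particular, recognizing the permutations of $(1,\dots,q)$ requires depth $\Omega(q\log q)$.

**Theorem 4** *In the algebraic computation tree model, $Q\|W$ requires $\Omega(n+m\log m)$ operations. If $m\le n/2$, then $P|r(j)|W$ requires $\Omega(n\log n)$ operations.*

*Proof* The bound $\Omega(n)$ holds because feasibility depends on every processing time.

For $Q\|W$, take $d=1$ and $s_i=m+1-i$, and let all but $m$ jobs have length zero. Suppose that the other lengths, written in order as $p_1\ge\dots\ge p_m\ge0$, are feasible. Then all partial sums of $s_i-p_i$ are nonnegative, and summation by parts gives $\sum_i p_i(s_i-p_i)\ge0$. Hence
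$$\sum_i s_i^2-\sum_i p_i^2=\sum_i(s_i-p_i)^2+2\sum_i p_i(s_i-p_i)\ \ge\ \sum_i(s_i-p_i)^2.$$
So a nonnegative vector is a permutation of $(1,\dots,m)$ if and only if it is feasible and its sum of squares is $\sum_i s_i^2$. The extra checks take $O(m)$ operations.

For $P|r(j)|W$, let $q=n-m+1$ and $d=q$. Take $m-1$ jobs of length $d$ released at time zero, which occupy $m-1$ machines throughout. Add $q$ unit jobs with release dates $d-a_j$, where $a_j\in[0,q]$. The instance is feasible if and only if the $i$-th smallest $a_j$ is at least $i$ for every $i$. Together with $\sum_j a_j=q(q+1)/2$, this characterizes the permutations of $(1,\dots,q)$. □

### 5.2 Reduction from triangle detection

Let $A$ be the adjacency matrix of a simple graph on the vertices $0,\dots,q-1$, where $q\ge2$. We construct an instance with $O(q^2)$ jobs in which the values of $\varphi$ along one chain of sets encode the entries of $A^2$.

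Define
$$E(\ell)=\ell(\ell+1)+2q\ell,\qquad \eta(v)=\min\{2v+1,\ v,\ 1\}.$$
For $\ell\ge0$ the values of $E$ are even, its increments are at least $2q+2$, and its second differences equal 2. The function $\eta$ is concave on the integers, with increments in $[0,2]$. It has $\eta(0)=0$, and all its other values are odd.

Write the *row* and *column* indices $x,y\in\{0,\dots,q^2-1\}$ as $x=iq+j$ and $y=j'q+k$, where $0\le i,j,j',k<q$. Put
$$\kappa(x,y)=E(i+j')+2k+\eta(j-j'),$$
and let $\kappa=0$ if $x=-1$ or $y=-1$. Define
$$\nu(x,y)=\kappa(x,y)-\kappa(x-1,y)-\kappa(x,y-1)+\kappa(x-1,y-1).$$

**Lemma 11** *The integers $\nu(x,y)$ are nonnegative and sum to $8q(q-1)$. The nonzero ones can be listed in $O(q^2)$ time.*

*Proof* We have $\nu(0,0)=0$. The other cases are as follows.

- If $x=0<y$, then $\nu=2$ for $k>0$, and $\nu\ge(2q+2)-2(q-1)-2>0$ for $k=0$.
- If $y=0<x$, then $\nu=\eta(j)-\eta(j-1)\ge0$ for $j>0$, and $\nu=E(i)-E(i-1)-1>0$ for $j=0$.
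- If $x,y>0$ and $k>0$, then $\nu=0$.
- If $x,y>0$, $k=0$ and $j>0$, then $\nu=2\eta(v)-\eta(v-1)-\eta(v+1)$ with $v=j-j'$. This is 1 for $v=\pm1$ and 0 otherwise.
- If $x,y>0$ and $k=j=0$, then $\nu=2-[\eta(1-j')-\eta(-j')]+[\eta(q-j')-\eta(q-1-j')]\ge0$.

These cases leave $O(q^2)$ explicit candidates for nonzero entries. The sum telescopes to $E(2q-2)+2(q-1)=8q(q-1)$. □

Create $\nu(x,y)$ jobs with row $x$ and column $y$, and put $m=n=8q(q-1)$. Number the jobs in non-decreasing order of rows. Let $R_x$ be the set of jobs with row at most $x$, and $T_y$ the set of jobs with column at most $y$. Then $|R_x\cap T_y|=\kappa(x,y)$.

The graph enters through two 0/1 sequences. For $y=j'q+k$ put $\delta_y=A_{j',k}$. Put
$$\sigma(E(\ell)+2k)=A_{\ell\bmod q,\,k},\qquad 0\le\ell\le2q-2,\quad 0\le k<q,$$
and $\sigma=0$ elsewhere. The listed arguments are distinct and even, and $\sigma(0)=A_{0,0}=0$. Define
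$$\Gamma(Y)=\sum_y\delta_y\,\sigma(|Y\cap T_y|),\qquad\text{so that}\quad 0\le\Gamma(Y)\le q^2.$$
Since $\kappa(x,y)$ is odd unless $j'=j$, we obtain
$$\Gamma(R_{iq+j})=\sum_kA_{j,k}\,A_{(i+j)\bmod q,\,k}. \tag{12}$$

The speeds are $s_v=3(n+1-v)-\sigma(v)+\sigma(v-1)$. They are positive integers with $s_v-s_{v+1}\ge1$. For $v\le n$ we have $S(v)=S^0(v)-\sigma(v)$, where $S^0(v)=3\sum_{t\le v}(n+1-t)$.

A job of column $y$ is released at time $\sum_{y'<y}\delta_{y'}$. The deadline is $d=d_0+L$, where $d_0=\sum_y\delta_y$ and $L=2nq^2$. By (1),
$$\varphi(Y)=L\,S(|Y|)+\sum_y\delta_yS(|Y\cap T_y|)=\varphi^0(Y)-\Gamma(Y), \tag{13}$$
where $\varphi^0(Y)=L\,S(|Y|)+\sum_y\delta_yS^0(|Y\cap T_y|)$.

Call $z\in[n]$ *marked* if $[z]=R_{iq+j}$ for some $i,j$ such that $j$ and $(i+j)\bmod q$ are adjacent. Define the processing times through their prefix sums:
$$p([z])=\begin{cases}\varphi^0([z]),&z\text{ marked},\\ \varphi^0([z])-q^2,&\text{otherwise.}\end{cases}$$

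**Lemma 12** *The processing times are positive. They admit a feasible schedule if and only if the graph has no triangle.*

*Proof* Let $\varepsilon_z=p([z])-\varphi([z])$, with $\varepsilon_0=0$. By (13), $\varepsilon_z=\Gamma([z])$ for marked $z$, and $\varepsilon_z=\Gamma([z])-q^2\le0$ for the other $z\in[n]$. Thus $|\varepsilon_z|\le q^2$. By (12), some $\varepsilon_z$ is positive exactly when two adjacent vertices have a common neighbour. So the constraints for the prefixes $[z]$ all hold if and only if there is no triangle.

It remains to show that the other constraints always hold. Let $\pi(z)=\varphi([z])-\varphi([z-1])$. This greedy vector satisfies $\pi(X)\le\varphi(X)$ for all $X$, with equality on prefixes [7, Sect. 3.2]. We have $|p(z)-\pi(z)|\le2q^2$ and $\pi(z)\ge Ls_z\ge L$, so $p(z)>0$.

Let $X$ be a nonempty set that is not a prefix, and let $z=|X|$. Then $|X\cup[z]|=z+t$ and $|X\cap[z]|=z-t$ for some $t\ge1$. The speeds are strictly decreasing integers, so $S(z+t)+S(z-t)\le2S(z)-1$. The sum over $y$ in (13) is submodular. Therefore
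$$\pi(X)\le\varphi(X\cup[z])+\varphi(X\cap[z])-\varphi([z])\le\varphi(X)-L.$$
It follows that $p(X)\le\pi(X)+2nq^2\le\varphi(X)$. □

**Theorem 5** *Triangle detection in a graph with $q$ vertices reduces in $O(q^2\log q)$ time to one feasibility test on uniform machines with release dates and a common deadline. The instance has $n=m=8q(q-1)$ and integer data bounded by a polynomial in $q$.*

*Proof* In view of Lemmas 11 and 12, only the computation of the numbers $\varphi^0([z])$ needs explanation. Put $a(z)=d_0-r(z)$, which is the sum of $\delta_y$ over all $y$ with $z\in T_y$. Since $S^0(v+1)-S^0(v)=3(n-v)$,
$$\varphi^0([z])-\varphi^0([z-1])=Ls_z+3n\,a(z)-3\sum_{z'<z}\min\{a(z'),a(z)\}.$$
Insert the numbers $a(z)$ one by one into a balanced search tree that stores subtree sizes and sums. Each right-hand side is then obtained in $O(\log n)$ time. The bound on the data is clear from the formulas. □

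Hence an $O(nm^{1/2-\epsilon}\log^{O(1)}n)$ algorithm for $Q|r(j)|W$, with $0<\epsilon\le1/2$, would detect triangles in $O(q^{3-2\epsilon}\log^{O(1)}q)$ time. To our knowledge, all algorithms that achieve such a bound rely on fast matrix multiplication; the best combinatorial bound is $q^3/2^{\Omega(\sqrt{\log q})}$ [5]. A near-linear algorithm for $Q|r(j)|W$ would detect triangles in $q^{2+o(1)}$ time, which is not known by any method.

## 6 Conclusions

We have improved the three scheduling bounds of [14]. For uniform machines with equal release dates, and for identical machines with $m\le n/2$, the complexity in the algebraic computation tree model is now determined up to a constant factor.

For uniform machines with release dates, the dependence on the number of machines drops from $m$ to $\sqrt m$, up to logarithmic factors. Theorem 5 is a barrier to further progress rather than an unconditional lower bound. It leaves open whether fast matrix multiplication can reduce the exponent $1/2$. Another open question is whether the block method can accelerate the bicriteria algorithms of [13].
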